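# Minimax rates under the exponential density-sensitive metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azizyan, Singh and Wasserman studied regression functions that are Lipschitz in a metric which shrinks where the covariates are dense. When the support has dimension $\xi$ in this metric, they proved a semisupervised upper bound $n^{-2/(2+\xi)}$ and a supervised lower bound $n^{-2/(d-1)}$, so that unlabeled data help if $\xi<d-3$. We show that the exact rates are $n^{-2/(2+\xi)}$ and $n^{-2/(2+d)}$, so that unlabeled data help precisely when $\xi<d$. We then find the minimax risk as a function of the amount of unlabeled data, up to logarithmic factors and outside a logarithmic window. The risk can pass through several phases and then drop by a power of $n$ at a critical sample size.

## 1. Introduction

Consider a regression problem with labeled observations $(X_1,Y_1),\ldots,(X_n,Y_n)$ and $m=N-n$ unlabeled observations $X_{n+1},\ldots,X_N$, where $X_i\in[0,1]^d$. The unlabeled points describe the marginal $P_X$. They help in estimating $f(x)=\mathbb E(Y\mid X=x)$ when $f$ is tied to $P_X$.

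Azizyan, Singh and Wasserman (2013), henceforth ASW, express such a tie through a metric. They smooth $P_X$ at a scale $\sigma$ to get a density $p_\sigma$, weight the length of paths by $e^{-\alpha p_\sigma}$, and take $f$ to be Lipschitz in the resulting distance. They assume that about $r^{-\xi}$ balls of radius $r$ cover the support, and that $m$ is large enough to estimate the metric. Their main result is that a semisupervised estimator has risk $O(n^{-2/(2+\xi)})$, while every supervised estimator has maximum risk $\Omega(n^{-2/(d-1)})$.

This comparison gives nothing when $d\le3$ or $\xi\ge d-3$. It also leaves open what happens when there are too few points to estimate the metric. Our contributions are as follows.

1. We determine the supervised and semisupervised minimax rates in the setting of ASW, for all $d\ge2$ and $0\le\xi\le d$.
2. We show that the semisupervised rate needs a sample size that is linear in $\alpha$. The requirement in ASW is quadratic.
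3. For smaller samples we analyze two graph estimators that do not estimate the metric.
4. We prove lower bounds, valid for all semisupervised estimators, that match these upper bounds up to logarithms.
5. We show that $\alpha$ and $\sigma$ need not be known.

Informally, the results are these. Let $R(N)$ be the minimax risk with $n$ labels and $N$ points in total, so that $R(n)$ is the supervised risk. Suppose that $\sigma$ is at most a small multiple of $n^{-1/(2+d)}$, and put
$$\nu=\frac{\alpha}{\sigma^d},\qquad \lambda=\frac{\alpha}{\sigma^{d-1}}.$$

(1) (Corollary 5.4.) In the setting of ASW,
$$R(n)\asymp n^{-2/(2+d)},\qquad R(N)\asymp n^{-2/(2+\xi)}.$$

(2) (Theorem 5.1.) The rate $n^{-2/(2+\xi)}$ is attained once $N\ge C\nu\log^2N$.

(3) (Theorem 5.1.) If $N\log^3N\le c\nu$, then up to powers of $\log N$, the risk $R(N)$ equals
$$\Psi=\min\Big\{n^{-2/(2+d)},\ \ s^{2(1-\xi)_+},\ \ n^{-2/(2+\xi)}+\sqrt{\lambda s/n}\Big\},\tag{1}$$
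where $s=\min\{1,\max(n^{-1/(2+\xi)},\lambda/N)\}$.

For example, if $\lambda\ge n^{3/2}$ and $\xi\ge d/(d+3)$, then $\Psi=n^{-2/(2+d)}$. Unlabeled data then give essentially no gain until $N$ reaches $\nu$, and give the full gain just beyond that point.

*Remark.* Our lower bounds use noisy responses, which the class of ASW permits. Their construction is noiseless.

*Related work.* The closest work is ASW. An earlier paper [Azizyan, Singh and Wasserman (2011)] separates supervised from semisupervised learning for a different metric, with a condition number assumption on the support. Density-based metrics go back to Bousquet, Chapelle and Hein (2004) and Sajama and Orlitsky (2005). Rates under cluster and manifold assumptions appear in Rigollet (2007), Singh, Nowak and Zhu (2008) and Moscovich, Jaffe and Nadler (2017). Tan and Zang (2026) treat classification with the Fermat distance, without seeking a separation from supervised methods. We know of no earlier matching bounds for the model of ASW.

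Several of our tools are borrowed. The idea of attaching pieces of the support to one of two components comes from the lower bound of ASW. Relative deviation bounds over balls are used to analyze linkage methods by Chaudhuri and Dasgupta (2010). Priors with matching moments are standard in functional estimation; see Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019). Our particular pair of priors is a trigonometric version of the substitution in the "one-in-a-box" theorem of Minsky and Papert (1969).

*Outline.* Section 2 fixes notation. Section 3 describes the function spaces and their geometry. Section 4 bounds the risk of the estimators. Section 5 contains the minimax results, Section 6 treats adaptation, and Section 7 discusses what remains open.

## 2. Definitions

The labeled pairs are i.i.d. from $P$. The unlabeled points are i.i.d. from $P_X$ and independent of the pairs. Throughout, $d\ge2$, $X\in\mathcal X=[0,1]^d$ and $|Y|\le M$. The risk of an estimator is
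$$R_P(\hat f)=\mathbb E\int(\hat f-f)^2\,dP_X.$$
We write $S_P$ for the support of $P_X$, and $P(B)$ for $P_X(B)$ when $B\subset\mathbb R^d$. Fix $\xi\in[0,d]$ and set
$$\varepsilon=n^{-1/(2+\xi)},\qquad \eta=n^{-1/(2+d)},\qquad \zeta=\min(\xi,1).$$
Then $n^{-1/2}\le\varepsilon\le\eta$ and $n\varepsilon^2=\varepsilon^{-\xi}$.

*Other notation.* The closed Euclidean ball is $B(x,r)$, and $W\oplus r=\bigcup_{x\in W}B(x,r)$. Diameters are Euclidean. All statements are for $n\ge n_0$. We write $a\preceq b$ for $a\le Cb$, and $a\asymp b$ if also $b\preceq a$. The constants $c,C,n_0$ depend only on $d,\xi,M$ and on the quantities $K,L,A$ introduced below. They never depend on $N$, $\alpha$ or $\sigma$.

## 3. Density-sensitive function spaces

### 3.1. The exponential metric

Let $K$ be nonincreasing and $\Lambda$-Lipschitz on $[0,\infty)$, positive on $[0,1)$ and zero on $[1,\infty)$. The triangular and Epanechnikov kernels are examples. For $\alpha,\sigma>0$ define
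$$u(x)=\alpha p_\sigma(x)=\nu\int K\Big(\frac{\|x-z\|}{\sigma}\Big)\,dP_X(z).$$
The *cost* of a unit-speed path $\gamma$ in $\mathbb R^d$ is $\int e^{-u(\gamma(t))}\,dt$. The exponential metric $D(x,y)$ is the infimum of the costs of paths from $x$ to $y$. In particular $D(x,y)\le\|x-y\|$. Let $\mathcal N_P(r)$ be the least number of closed $D$-balls of radius $r$ that cover $S_P$.

### 3.2. The regression function

Let $\mathcal P(\alpha,\sigma,L)$ consist of the distributions whose regression function has a version with
$$|f(x)-f(y)|\le L\,D(x,y)\tag{2}$$
on $\mathcal X$. By McShane's extension theorem and truncation, we may assume that (2) and $|f|\le M$ hold on all of $\mathbb R^d$. Such an $f$ is also $L$-Lipschitz in the Euclidean metric.

### 3.3. Properties of the function spaces

The first lemma shows that large values of $u$ need not be estimated.

**Lemma 1.** *For $T\ge1$, let $D_T$ be the metric obtained by replacing $u$ with $u\wedge T$. Then*
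$$D\le D_T\le eD+C\sigma\nu^de^{-T}.$$

*Proof.* The first inequality is clear. Put $\delta=\sigma/(\Lambda\nu)$, so that $u$ is $(1/\delta)$-Lipschitz. Take a maximal $\delta$-separated subset of $\{u\ge T+1\}$. The balls of radius $\delta$ around its points cover that set, and $u\ge T\ge1$ on each of them. Since $\int u=C\nu\sigma^d$, comparing volumes shows that there are at most $C\nu^{d+1}$ balls.

Given a path, treat the balls in turn. If the current path meets the ball, replace the part between its first and last visits by a chord. The surviving parts of the original path lie in $\{u<T+1\}$, where $e^{-(u\wedge T)}\le e\cdot e^{-u}$. The chords lie in $\{u\ge T\}$ and have total length at most $C\delta\nu^{d+1}\le C\sigma\nu^d$. ∎

The next two lemmas explain the role of $\lambda$. Making a path cheap takes mass of roughly $1/\lambda$ per unit length.

**Lemma 2.** *Let $\tau\ge\sigma$, $r\ge22\tau$ and $W=\{z:D(z_0,z)<2\tau\}$. Then $W$ is path connected. If $\operatorname{diam}W>2r$, then for every $x\in W$,*
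$$P\big(B(x,2r)\cap(W\oplus\sigma)\big)\ge\frac{r}{4K(0)\lambda}.$$

*Proof.* A path from $z_0$ of cost less than $2\tau$ stays in $W$. So any two points of $W$ are joined within $W$ at cost less than $4\tau$. Join $x$ in this way to a point at Euclidean distance more than $r$ from it.

The part of this path in $\{u<1\}$ has length at most $4e\tau\le r/2$. Hence, for all $y$ in a subset of $[0,r]$ of measure at least $r/2$, the path contains a point $z$ with $\|z-x\|=y$ and $u(z)\ge1$. For such a point, $P(B(z,\sigma))\ge1/(K(0)\nu)$.

Let $E$ be the set in the statement. The ball $B(z,\sigma)$ lies in $E$ and in the shell $\{z':|\,\|z'-x\|-y|\le\sigma\}$. Integrating over $y$ gives $2\sigma P(E)\ge r/(2K(0)\nu)$. Finally, $\sigma\nu=\lambda$. ∎

**Lemma 3.** *Put $\mu=2(d+1)\log n/(K(1/2)\lambda)$.*

1. *If $P_X$ dominates $\mu$ times length measure on a segment of length at least $\sigma$, then $e^{-u}\le n^{-d-1}$ on that segment.*
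2. *Let $\delta\ge2L\sigma$. If $f_0:S_P\to\delta\mathbb Z$ is $(L/2)$-Lipschitz in the Euclidean metric, then it has an extension satisfying (2).*

*Proof.* (1) Each point of the segment has mass at least $\mu\sigma/2$ within distance $\sigma/2$. Thus $u\ge\nu K(1/2)\mu\sigma/2=(d+1)\log n$ there.

(2) Let $f_1$ be an $(L/2)$-Lipschitz extension of $f_0$. Let $\psi$ equal $j\delta$ on $[j\delta-\delta/4,j\delta+\delta/4]$ for each integer $j$, and be linear in between. Then $f=\psi\circ f_1$ extends $f_0$ and is $L$-Lipschitz. It is constant on every open ball of radius $\sigma$ centered in $S_P$, and $u=0$ outside these balls. So $|(f\circ\gamma)'|\le Le^{-u(\gamma)}$ almost everywhere along any unit-speed path. ∎

## 4. Semisupervised estimators

Let $n'=\lfloor n/2\rfloor$. We use the first $n'$ labeled pairs for fitting. The geometry is learned from $\mathcal Z=(X_{n'+1},\ldots,X_N)$, which has at least $N/2$ points. Let $\hat P$ be its empirical measure. We need three standard facts.

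**(F1) Relative deviations.** Consider a class of sets with shatter coefficient $\mathbb S$. With probability at least $1-2\delta$, both $(P-\hat P)/\sqrt P$ and $(\hat P-P)/\sqrt{\hat P}$ are at most
$$2\sqrt{\{\log\mathbb S(2|\mathcal Z|)+\log(4/\delta)\}/|\mathcal Z|}$$
on every set of the class [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. Balls have finite VC dimension. So there is an event $\mathcal G$, of probability at least $1-1/N$, on which every open or closed ball satisfies
$$\Big|\sqrt{\hat P(B)}-\sqrt{P(B)}\Big|\le\beta,\qquad\beta^2=\frac{C\log N}{N}.\tag{3}$$

**(F2) Local averages.** Let $\hat f(x)$ average the $Y_i$ with $i\le n'$ and $X_i\in U(x)$, and let it be zero if there are none. Suppose that $S_P$ is covered by $q$ sets $W_i$ such that $W_i\subset U(x)$ whenever $x\in W_i$. Then
$$R_P(\hat f)\le\int\sup_{z\in U(x)}(f(z)-f(x))^2\,dP_X(x)+\frac{3M^2q}{n'}.$$
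This is the argument of Györfi et al. (2002), Theorem 5.2. The variance and the event of an empty neighborhood together contribute at most $3M^2/(n'P(U(x)))$ at $x$, and $\int dP_X(x)/P(U(x))\le q$.

**(F3) Selection.** Let $\mathcal F$ be a finite set of functions bounded by $M$. The least squares choice from $\mathcal F$, based on $n'$ independent pairs, has risk at most
$$2\min_{g\in\mathcal F}\int(g-f)^2\,dP_X+\frac{CM^2(1+\log|\mathcal F|)}{n'}$$
[Györfi et al. (2002), Theorem 7.1].

We apply (F2) and (F3) conditionally on $\mathcal Z$. All our estimators are bounded by $M$, so $\mathcal G^c$ adds at most $4M^2/N$ to the risk. Applying (F2) to cubes of side $\eta$ gives a supervised histogram estimator with
$$R_P(\hat f_{\rm hist})\preceq\eta^2\qquad\text{for all }P\in\mathcal P(\alpha,\sigma,L).\tag{4}$$

### 4.1. A truncated kernel estimator

Define $\hat u$ in the same way as $u$, with $\hat P$ in place of $P_X$. Let $T=(d+1)\log N$, and let $\hat D$ be the path metric with weight $e^{-(\hat u\wedge T)}$. Let $\hat f_{h,\alpha,\sigma}$ be the local average over $U(x)=\{z:\hat D(x,z)\le C_2h\}$, where $C_2$ is a large constant.

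**Theorem 4.1.** *There is a constant $C_1\ge1$ such that, if $\sigma\le1$, $N\ge C_1\nu\log^2N$ and $h\ge1/N$, then every $P\in\mathcal P(\alpha,\sigma,L)$ satisfies*
$$R_P(\hat f_{h,\alpha,\sigma})\preceq h^2+\frac{\mathcal N_P(h)}n.$$

*Proof.* The sets $B_y=\{z:K(\|x-z\|/\sigma)>y\}$ are balls, and $u(x)=\nu\int_0^{K(0)}P(B_y)\,dy$. On $\mathcal G$, (3) and the triangle inequality in $L^2(dy)$ give $|\sqrt{\hat u}-\sqrt u|\le\beta\sqrt{K(0)\nu}$. Therefore
$$|\hat u\wedge T-u\wedge T|\le2\beta\sqrt{TK(0)\nu}\le1$$
when $C_1$ is large. Since $\nu\le N$, Lemma 1 yields
$$e^{-1}D\le\hat D\le e^2D+C/N.$$
Thus $|f(z)-f(x)|\le eC_2Lh$ on $U(x)$. For large $C_2$, the set $U(x)$ also contains every $z$ with $D(x,z)\le2h$. Apply (F2) to a cover by $D$-balls of radius $h$. ∎

### 4.2. Two graph estimators

Now let $\tau$ and $q$ satisfy
$$\max\Big(\sigma,\ n^{-1/2},\ \frac{\lambda\log N}N\Big)\le\tau\le1,\qquad\mathcal N_P(\tau)\le q.\tag{5}$$
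Put $r=C_3\tau$, with $C_3\ge22$ so large that $r/(4K(0)\lambda)>\beta^2$. Form a graph on $\mathcal Z$ by joining points at distance at most $4r$. Its components correspond to those of $\hat S=\mathcal Z\oplus2r$.

The *linkage estimator* $\hat f_{\rm link}$ averages the responses over each component of $\hat S$, and separately over $\hat S^c$.

For the second estimator put
$$h=\max\{r,(\lambda\tau\log n/n)^{1/4}\},\qquad Q=\lceil C_4(q+\lambda\tau/h^2)\rceil,$$
with $C_4$ large. Consider the cubes of the grid $h\mathbb Z^d$ that meet $\mathcal X$. A *landmark rule* marks at most $Q$ of these cubes and gives each marked cube a value in $h\mathbb Z\cap[-M,M]$.

To evaluate the rule at $x$, move to the nearest point of $\mathcal Z$. Then follow a path with the fewest edges to a vertex in a marked cube, and return the value of that cube. Ties are broken by index, and the rule returns zero if no marked cube can be reached. The *landmark estimator* $\hat f_{\rm land}$ is the least squares landmark rule.

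**Theorem 4.2.** *If $P\in\mathcal P(\alpha,\sigma,L)$ satisfies (5), then*
$$R_P(\hat f_{\rm link})\preceq(q\tau)^2+\frac qn,\qquad
R_P(\hat f_{\rm land})\preceq\tau^2+\frac{q\log n}n+\sqrt{\frac{\lambda\tau\log n}n}.$$

*Proof.* Cover $S_P$ by at most $q$ open $D$-balls $W_i$ of radius $2\tau$, and work on $\mathcal G$.

Every $W_i$ that meets $\mathcal Z$ is contained in $\hat S$. This is clear if $\operatorname{diam}W_i\le2r$. Otherwise Lemma 2 gives $P(B(x,2r))>\beta^2$ for each $x\in W_i$, and by (3) this ball meets $\mathcal Z$.

Each component of $\hat S$ therefore contains one of the connected sets $W_i$, so there are at most $q$ components. Moreover,
$$\mathbb E\big[1_{\mathcal G}\,P(\hat S^c)\big]\le\sum_iP(W_i)(1-P(W_i))^{|\mathcal Z|}\le\frac{2q}N.\tag{6}$$

*The linkage estimator.* Every point of $\hat S$ is within $2r$ of some $W_i$. So $f(\hat S)$ is covered by at most $q$ intervals of length $4L(\tau+r)$. The image of a component is an interval, and hence has length at most $Cq\tau$. The first bound follows from (F2) and (6).

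*The landmark estimator.* The bound is trivial if $h>1$, so assume $h\le1$. We construct a rule that is within $Ch$ of $f$ on $\hat S$. For $\theta\in[0,1)$ let
$$\phi(x)=\frac{f(x)}{Lh}+\theta,\qquad E_\theta=\{x:\operatorname{dist}(\phi(x),\mathbb Z)\le5r/h\}.$$
The average of $P(E_\theta)$ over $\theta$ is at most $10r/h$. Fix $\theta$ with $P(E_\theta)\le10r/h$. Call a vertex *critical* if $\lfloor\phi\rfloor$ takes a different value at one of its neighbors.

A critical vertex $z$ has $\operatorname{dist}(\phi(z),\mathbb Z)\le4r/h$. If $z\in W_i$, then $|f-f(z)|\le L(4\tau+\sigma)\le Lr$ on $W_i\oplus\sigma$. Hence $W_i\oplus\sigma\subset E_\theta$.

Take a maximal set of critical vertices at pairwise distances greater than $4h$, and assign each one to a $W_i$ containing it. A $W_i$ of diameter at most $2h$ receives at most one vertex. For each remaining vertex $z$, Lemma 2 with radius $h$ gives
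$$P(B(z,2h)\cap E_\theta)\ge\frac h{4K(0)\lambda}.$$
These sets are disjoint. So the maximal set has at most $q+40K(0)\lambda r/h^2$ elements, and all critical vertices lie in at most $C(q+\lambda\tau/h^2)$ cubes.

Mark these cubes. For each component of the graph, also mark the cube of one of its vertices. For large $C_4$ we have marked at most $Q$ cubes. Give each the permitted value closest to the value of $f$ at its center.

Let $x\in\hat S$. The first move of the rule changes $f$ by at most $2Lr$. On the ensuing graph path, no vertex before the last is critical. So $\lfloor\phi\rfloor$ is constant along it, and $f$ changes by at most $Lh$. The final value is within $Ch$ of $f$ at the last vertex. The rule is thus within $Ch$ of $f(x)$.

There are at most $(Ch^{-d-1})^Q\le n^{CQ}$ rules. By (F3) and (6), the risk is at most $C(h^2+Q\log n/n)$. Substituting $h$ and $Q$ completes the proof. ∎

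## 5. Minimax bounds

### 5.1. The class $\mathcal Q(\alpha,\sigma)$

Fix $A\ge1$, with $A\ge2$ if $\xi=0$. Define
$$\mathcal Q(\alpha,\sigma)=\big\{P\in\mathcal P(\alpha,\sigma,L):\ \mathcal N_P(r)\le Ar^{-\xi}\text{ for all }\varepsilon\le r\le1\big\}.$$
This is condition (C1) of ASW. We do not impose their conditions (C2) and (C3), which restrict $\alpha$ and $\sigma$ in terms of the sample sizes. Let
$$R(N)=\inf_{\hat f}\ \sup_{P\in\mathcal Q(\alpha,\sigma)}R_P(\hat f),$$
where $\hat f$ ranges over all estimators based on $n$ labeled and $N-n$ unlabeled observations.

**Theorem 5.1.** *There is a constant $c_0\in(0,1)$ such that the following hold for all $N\ge n$, $\alpha>0$ and $0<\sigma\le c_0\eta$.*

1. *If $N\ge C_1\nu\log^2N$, then $R(N)\preceq n^{-2/(2+\xi)}$. If $\nu\ge n^{\xi/(2+\xi)}\log^2n$, then $R(N)\succeq n^{-2/(2+\xi)}$ for every $N$.*
2. *If $N\log^3N\le c_0\nu$, then with $\Psi$ as in (1),*
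$$\frac{\Psi}{\log^6N}\preceq R(N)\preceq\Psi\log^2N.$$
3. *If $N\le\lambda/(\eta\log n)$, then $R(N)\asymp n^{-2/(2+d)}$.*

The proof occupies Sections 5.2–5.4.

### 5.2. Lower bound with a known marginal

Decreasing $L$ shrinks the class, so in the lower bounds we assume $L\le M$. We take $Y\in\{-M,M\}$, so that $P$ is determined by $P_X$ and $f$.

Suppose two such distributions have the same marginal. Suppose their regression functions differ only on a set of mass at most $1/q$, where one is zero and the other is bounded by $a$. The Kullback–Leibler divergence per labeled pair, taken relative to the former distribution, is at most $a^2/(qM^2)$. By Pinsker's inequality, the laws of the full data satisfy
$$\mathsf{TV}\le\sqrt{\frac{na^2}{2qM^2}}.\tag{7}$$
We use the following form of Assouad's lemma.

**Lemma 4.** *Fix distinct points $v_1,\ldots,v_q$. For each $\omega\in\{0,1\}^q$, take a prior on $\mathcal Q(\alpha,\sigma)$ under which $P(\{v_j\})\ge1/(2q)$ and $f(v_j)=a\omega_j$ for all $j$. Let $\Pi_\omega$ be the resulting law of the data. If $\mathsf{TV}(\Pi_\omega,\Pi_{\omega'})\le1/2$ whenever $\omega$ and $\omega'$ differ in one coordinate, then $R(N)\ge a^2/16$.*

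*Proof.* For uniform $\omega$, the Bayes risk of $\hat f$ is at least $(2q)^{-1}\sum_j\mathbb E(\hat f(v_j)-a\omega_j)^2$. Since $y^2+(y-a)^2\ge a^2/2$, each expectation is at least $(a^2/4)(1-1/2)$. ∎

**Proposition 5.2.** *If $\sigma\le\eta/32$ and $\nu\ge\varepsilon^{-\xi}\log^2n$, then $R(N)\succeq\varepsilon^2$ for every $N$.*

*Proof.* Let $\kappa=1/(6\sqrt d)$, $p=\lceil\varepsilon^{-\xi/d}\rceil$ and $q=p^d$. We construct one marginal that satisfies the covering condition and has atoms $v_1,\ldots,v_q$, with masses in $[1/(2q),1/q]$, such that
$$D(v_j,S_P\setminus\{v_j\})\ge\kappa\varepsilon.\tag{8}$$
This suffices. Indeed, $f_\omega=L\max_j\omega_j(\kappa\varepsilon-D(\cdot,v_j))_+$ satisfies (2), equals $L\kappa\varepsilon\omega_j$ at $v_j$, and vanishes on the rest of $S_P$. As $n\varepsilon^2\le q$, (7) and Lemma 4 apply with $a=L\kappa\varepsilon$.

*Case 1: $\sigma\le\kappa\varepsilon$.* Take the uniform distribution on a grid of $p^d$ points with spacing $3\kappa\varepsilon$. A path from $v_j$ to another atom crosses the shell $\kappa\varepsilon<\|x-v_j\|<2\kappa\varepsilon$, on which $u=0$. This gives (8).

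The grid lies in a cube of side $3\kappa\varepsilon^{1-\xi/d}$. So for $\varepsilon\le r\le1$,
$$\mathcal N_P(r)\le\Big\lceil\frac{\varepsilon^{1-\xi/d}}{2r}\Big\rceil^d\le\max(1,\varepsilon^{d-\xi}r^{-d})\le r^{-\xi}.$$

*Case 2: $\sigma>\kappa\varepsilon$.* Take an array of $p^d$ adjacent cubes of side $16\sigma$. It fits in $\mathcal X$ because $p\le2/\eta$. The *frame* consists of all edges of the cubes and, in each cube, the half-diagonal from the lowest corner to the center $o$. Give it $\mu$ times length measure. Its mass is at most $Cq\log n/\nu\le1/2$. By Lemma 3, its total cost is at most $Cq\sigma n^{-d-1}\le\varepsilon/2$.

Divide the remaining mass equally among atoms $v=o+y\mathbf e$, one in each cube. Here $\mathbf e$ is the unit vector from the lowest corner toward $o$, and $y\in[0,3\sigma]$. On $B(o,5\sigma)$, only the half-diagonal and $v$ contribute to $u$. The cost of the segment $[o,v]$ is continuous in $y$, is zero at $y=0$, and is at least $\sigma$ at $y=3\sigma$. Choose $y$ so that this cost equals $\kappa\varepsilon$. Then $\mathcal N_P(\varepsilon)=1$.

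To check (8), follow a path from $v$ until it leaves the half-ball
$$\{x:\|x-o\|<5\sigma,\ \langle x-o,\mathbf e\rangle>0\},$$
which contains no other point of $S_P$. Suppose it leaves through the flat face, and project it onto the line $o+\mathbb R\mathbf e$. All the contributing mass lies on this line and $K$ is nonincreasing, so projection does not increase the cost. The projected path covers $[o,v]$, so the cost is at least $\kappa\varepsilon$. Otherwise the path crosses the half-shell $4\sigma<\|x-o\|<5\sigma$, where $u=0$, at a cost of at least $\sigma>\kappa\varepsilon$. ∎

### 5.3. Lower bound with an unknown marginal

The next construction puts a little mass along every edge of a graph. Some edges are intact, and $f$ is constant on them. The others contain short gaps, across which $f$ changes. The mass is arranged so that the sample cannot tell the two kinds apart.

**Proposition 5.3.** *There is a constant $c_1>0$ with the following property. Let $J,k\ge1$ and $t\ge2$ be integers, let $b\ge\varepsilon/2$, and put $h=Jb$ and $w=\mu t^2b/(2k)$. Suppose that*

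- *(H1) $h\le c_1\eta$ and $b\ge12kt\sigma$;*
- *(H2) $2J(2b)^\zeta\le A$, and either $k=1$ or $b=\varepsilon/2$;*
- *(H3) $nh^4t^2\log n\le c_1\lambda b$;*
- *(H4) $\min(17J^2k,\,1/w)\,(Nw)^t/t!\le1/4$.*

*Then $R(N)\succeq h^2/t^2$.*

*Proof.* Let $p=\lceil(nh^2)^{1/d}\rceil$ and $q=p^d$. Since $nh^2\ge1/4$, we have $nh^2\le q\le2^dnh^2$.

*The graph.* Put $H=4J$. A *sheet* is the nearest-neighbor graph on the integer points of
$$[-J,(p+1)H+J]\times[-J,pH].$$
It contains a comb with spine $\{0\}\times[0,(p-1)H]$ and teeth $[0,(p+1)H]\times\{iH\}$ for $0\le i<p$. For $0\le i<p$ and $1\le l\le p$, define

- the *stub* $\{lH\}\times[iH,iH+J]$,
- its *tip* $(lH,iH+J)$,
- its *cell* $[lH-J,lH+J]\times[iH-J,iH+2J]$.

Place a copy of the sheet at each point of $\{0,H,\ldots,(p-1)H\}^{d-2}$ in the last $d-2$ coordinates. For each $j=0,\ldots,J$, join the copies of $(-j,0)$ in neighboring sheets by straight lattice paths, called *links*. When $d=2$ there is one sheet and there are no links.

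The resulting graph has at most $CJ^2q$ edges and fits in a cube of side $10Jp$. Enumerate its tips as $v_1,\ldots,v_q$ and its cells as $V_1,\ldots,V_q$. The cells are disjoint, and each contains $12J^2+5J\le17J^2$ edges.

Given $\omega\in\{0,1\}^q$, add the $j$th stub to its comb if $\omega_j=0$. For a vertex $v$ of a sheet, let $F_\omega(v)$ be the minimum of $J$ and the sup-norm distance from $v$ to the enlarged comb of that sheet. On the links through $(-j,0)$, set $F_\omega=j$. This agrees with the values on the sheets.

**Claim 1.** *The function $F_\omega$ is $1$-Lipschitz on the vertices, and each of its $J+1$ level sets induces a connected subgraph. Also $F_\omega(v_j)=J\omega_j$, and changing $\omega_j$ changes $F_\omega$ only at interior vertices of $V_j$.*

*Proof.* Within a sheet, $F_\omega$ is a truncated distance function. Different sheets are at distance at least $H>J$. A link vertex has the same value as its projection onto any sheet. Together these give the Lipschitz property.

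In a sheet, level $0$ is the enlarged comb. For $1\le j\le J$, its sup-norm $j$-neighborhood is a thickened comb with rectangular bumps. Because $H=4J$, the thickened teeth are disjoint, and no bump touches another bump, the thickened spine or the next tooth. So the vertices at distance $j$ form one closed lattice curve. From a vertex at distance greater than $J$, walk toward the comb until the distance first equals $J$. This walk stays in level $J$. Each level is therefore connected within a sheet, and the links connect the sheets.

Finally, a tip is at distance exactly $J$ from the comb when its stub is absent. A stub affects only the vertices at distance less than $J$ from it, and these are interior to its cell. ∎

Scale the graph by $b$ and translate it into $\mathcal X$. This is possible for small $c_1$, since $10ph\le20(nh^{2+d})^{1/d}\le1$ by (H1).

*The marginal.* Call an edge *level* if $F_\omega$ agrees at its two ends. Divide every edge into $k$ equal *blocks*, and every block into $t$ equal *sites*, numbered $0,\ldots,t-1$ in a fixed direction. Give each block an independent phase $\theta$, uniform on
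$$\{\tfrac12,\tfrac32,\ldots,t-\tfrac12\}\ \text{ if its edge is level},\qquad\{0,1,\ldots,t-1\}\ \text{ otherwise}.$$
Spread mass $w\pi_\theta(i)$ uniformly over site $i$, where
$$\pi_\theta(i)=\frac2t\sin^2\frac{\pi(i-\theta)}t=\frac1t\Big(1-\cos\frac{2\pi(i-\theta)}t\Big).$$

These weights sum to one, so every block has mass exactly $w$. A block on a level edge has no empty site. Every other block has exactly one. Each nonzero weight is at least $(2/t)\sin^2(\pi/2t)\ge2/t^3$, so each nonempty site has mass at least $\mu$ per unit length.

By (H3), the total mass on the edges is at most
$$CJ^2qkw\le\frac{Cnh^4t^2\log n}{\lambda b}\le\frac12$$
when $c_1$ is small. Divide the remaining mass equally among the tips. Each tip then has mass at least $1/(2q)$. The cells are disjoint and have equal mass, so $P(V_j)\le1/q$.

*The regression function.* Let $\delta=Lb/(6kt)$ and put $f=k\delta F_\omega$ at the vertices. Extend $f$ continuously along the edges, keeping it constant on nonempty sites. On an edge that is not level, let it change linearly by $\delta$ across each of the $k$ empty sites. Then $0\le f\le a$ and $f(v_j)=a\omega_j$, where
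$$a=Jk\delta=\frac{Lh}{6t}\le M.$$

**Claim 2.** *For every $\omega$ and all phases, this distribution belongs to $\mathcal Q(\alpha,\sigma)$.*

*Proof.* The function $f$ is $(L/6)$-Lipschitz along each edge and, by Claim 1, on the set of vertices. On two edges that share a vertex, it is therefore $(\sqrt2L/6)$-Lipschitz. If $x$ and $y$ lie on disjoint edges, then $\|x-y\|\ge b$, and passing to the nearest vertices gives
$$|f(x)-f(y)|\le\frac L6(\|x-y\|+2b)\le\frac L2\|x-y\|.$$
On the support, $f$ takes values in $\delta\mathbb Z$, and $\delta\ge2L\sigma$ by (H1). By part 2 of Lemma 3, its restriction to the support has an extension satisfying (2).

We turn to the covering numbers. The graph has total length at most $Cb^{-d}\le Cn^{d/2}$, and each site has length at least $\sigma$. By part 1 of Lemma 3, all the nonempty sites together cost at most $\varepsilon/4$. Level sets are connected, and consecutive levels are joined by an edge. Hence any two vertices satisfy
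$$D(v,v')\le\varepsilon/4+b\,|F_\omega(v)-F_\omega(v')|.$$

Every point of the support is within $D$-distance $\varepsilon/4$ of a vertex. If $b=\varepsilon/2$, this holds even in Euclidean distance. If $k=1$, each edge has at most one empty site, so the point is joined to an end of its edge through nonempty sites.

For $\varepsilon\le r\le1$, one $D$-ball of radius $r$ thus covers the points attached to any $j_r=1+\lfloor r/(2b)\rfloor$ consecutive levels. We have $j_r\ge\max(1,r/2b)\ge(r/2b)^\zeta$. By (H2),
$$\mathcal N_P(r)\le1+\lfloor J/j_r\rfloor\le\max\{1,\,2J(2b/r)^\zeta\}\le Ar^{-\xi}.\qquad∎$$

**Claim 3.** *Suppose a block receives $j<t$ observations. After averaging over its phase, the joint law of their positions is the same whether or not its edge is level.*

*Proof.* Given $\theta$, the probability of the sites $i_1,\ldots,i_j$ is $\prod_l\pi_\theta(i_l)$. This is a trigonometric polynomial in $2\pi\theta/t$ of degree less than $t$. Its average over either set of phases is its constant coefficient. Given the sites, the positions are independent and uniform. ∎

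**Claim 4.** *If $\omega$ and $\omega'$ differ only in coordinate $j$, then $\mathsf{TV}(\Pi_\omega,\Pi_{\omega'})\le1/2$.*

*Proof.* Modify both laws by replacing the responses in $V_j$ with independent uniform draws from $\{-M,M\}$. Apply (7) given the phases, and use $q\ge nh^2$. Each law moves by at most $1/(6\sqrt2\,t)\le1/8$.

Now record the block or tip in which each of the $N$ observations falls. The law of this record does not depend on $\omega$ or on the phases. Given the record, the data in different blocks and tips are independent. This holds because, within a block, $f$ depends only on the phase of that block and on the values of $F_\omega$ at the ends of its edge.

Outside $V_j$, the conditional laws under $\omega$ and $\omega'$ agree by Claim 1. Inside $V_j$, they agree by Claim 3 unless some block receives at least $t$ observations. There are at most $\min(17J^2k,1/w)$ blocks in $V_j$. Each receives at least $t$ observations with probability at most $(Nw)^t/t!$. By (H4), the two modified laws are within $1/4$ of each other. ∎

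*Completion of the proof.* Claims 2 and 4 and Lemma 4 give $R(N)\ge a^2/16\succeq h^2/t^2$. ∎

*Proof of the lower bounds in Theorem 5.1.* Part 1 is Proposition 5.2. The hypotheses of parts 2 and 3 each imply $N\log n\le c_0\nu$; for part 3, use $\lambda=\sigma\nu\le c_0\eta\nu$. In particular $\nu\ge n$, so $R(N)\succeq\varepsilon^2$ in both cases. We first show that
$$R(N)\succeq\min\Big(\eta,\frac{\lambda}{N\log n}\Big)^2.\tag{9}$$

Let $b$ be $c_2$ times this minimum, with $c_2$ a small constant. If $b<\varepsilon/2$, then (9) follows from $R(N)\succeq\varepsilon^2$. Otherwise apply Proposition 5.3 with $J=k=1$ and $t=2$.

- (H1) holds because $b\le c_2\eta$ and $b\ge c_2\sigma/c_0\ge24\sigma$, once $c_0\le c_2/24$.
- (H2) holds because $A\ge2$ if $\xi=0$, while $b^\zeta\to0$ if $\xi>0$.
- (H3) holds because $nb\log n\le c_2\lambda$ and $b\le1$.
- (H4) holds because $Nw=2N\mu b\le Cc_2$.

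This proves (9), and hence the lower bound in part 3.

For part 2, put $\ell=\log N$ and
$$t=\lceil\ell\rceil+4,\qquad g=\frac2{e^2N\mu t},\qquad b=\max(g,\varepsilon/2),\qquad k=\lceil b/g\rceil.$$
Then $g\asymp\lambda/(N\ell\log n)$, $g/2\le b/k\le g$ and $b\succeq s/\ell^2$. The hypothesis $N\ell^3\le c_0\nu$ gives $g\ge24t\sigma$ for small $c_0$. Let
$$\rho=\min\{\eta,\ s^{1-\zeta},\ (\lambda s/n)^{1/4}\},\qquad h_*=c_3\rho/\ell^2,$$
with $c_3$ small. Since $\Psi\le\varepsilon^2+\rho^2$, it is enough to prove $R(N)\succeq h_*^2/\ell^2$.

If $h_*<b$, then either $h_*<\varepsilon/2$ or $h_*\le\min(\eta,g)$. Proposition 5.2 or (9) then gives $R(N)\succeq h_*^2$.

Otherwise take $J=\lfloor h_*/b\rfloor$, so that $h_*/2\le h\le h_*$. Condition (H1) holds because $h\le c_3\eta$ and $b/k\ge g/2\ge12t\sigma$. By construction, $k=1$ or $b=\varepsilon/2$. From $b\succeq s/\ell^2$ we get
$$2J(2b)^\zeta\le4h_*b^{\zeta-1}\le Cc_3,\qquad nh^4t^2\log n\le\frac{Cc_3^4\lambda s}{\ell^5}\le Cc_3^4\lambda b.$$
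So (H2) and (H3) hold for small $c_3$. Finally, $Nw\le t/e^2$ and $t!\ge(t/e)^t$, which give
$$\frac{(Nw)^t}{w\,t!}=\frac{N(Nw)^{t-1}}{t!}\le Ne^{2-t}\le e^{-2}.$$
This is (H4). Proposition 5.3 yields $R(N)\succeq h_*^2/\ell^2$. ∎

### 5.4. Semisupervised upper bound

*Proof of the upper bounds in Theorem 5.1.* Part 1 is Theorem 4.1 with $h=\varepsilon$. Part 3 is (4).

For part 2, again write $\ell=\log N$. If $\lambda\ell/N>1$, then $s$ and $\lambda/n$ are both at least $1/\ell$. Hence $\Psi\ge\eta^2/\ell^2$, and (4) suffices.

Otherwise let $\tau=\max(\varepsilon,\lambda\ell/N)$ and $q=A\tau^{-\xi}$. Condition (5) holds because $\lambda/N=\sigma\nu/N\ge\sigma$. Also,
$$\tau\le s\ell,\qquad q/n\le A\varepsilon^2,\qquad(\lambda/N)^2\le\lambda/N\le\sqrt{\lambda s/n}.$$
Theorem 4.2 now gives
$$R_P(\hat f_{\rm link})\preceq\ell^2s^{2(1-\xi)}\quad\text{if }\xi<1,\qquad R_P(\hat f_{\rm land})\preceq\ell^2\big(\varepsilon^2+\sqrt{\lambda s/n}\big).$$
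If $\xi\ge1$, the middle term of $\Psi$ equals one and plays no role. So the best of the histogram, linkage and landmark estimators has maximum risk at most $C\Psi\ell^2$. ∎

### 5.5. Comparison of lower and upper bounds

For fixed $\gamma_0,C'>0$, the remaining conditions of ASW read
$$\text{(C2)}\quad\alpha\le C'\sqrt{\frac{m\sigma^d}{\log m}},\qquad\qquad\text{(C3)}\quad m^{-1/(d(1+\gamma_0))}\le\sigma\le\tfrac18n^{-1/(d-1)}.$$
Their class $\mathcal P_n$ is the union of the $\mathcal Q(\alpha,\sigma)$ over these pairs. Assume that $m$ is large enough for (C3) to have a solution. In statements about this class, constants may also depend on $\gamma_0$ and $C'$.

**Corollary 5.4.** *Suppose that $(\alpha,\sigma)$ satisfies (C2) and (C3), and that $\alpha\ge n^{-1/(2+d)}\log n$. Then*
$$R(n)\asymp n^{-2/(2+d)},\qquad R(N)\asymp n^{-2/(2+\xi)},\qquad\frac{R(N)}{R(n)}\asymp n^{-\frac{2(d-\xi)}{(2+\xi)(2+d)}}.$$
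*The ratio tends to zero if and only if $\xi<d$. The supervised minimax risk over $\mathcal P_n$ is also of order $n^{-2/(2+d)}$.*

*Proof.* By (C3), $\sigma\le c_0\eta$ and $\lambda\ge\alpha n\ge n\eta\log n$. So part 3 of Theorem 5.1 applies with $N=n$. Also $\nu=\lambda/\sigma\ge n$, so the lower bound of part 1 applies.

Condition (C3) gives $m\ge n$ and $m\sigma^d\ge m^{\gamma_0/(1+\gamma_0)}$. Then (C2) gives $\nu/m\le C'm^{-\gamma_0/(2+2\gamma_0)}$, so the upper bound of part 1 applies.

For the last assertion, $\alpha=1$ satisfies (C2) for large $n$, and (4) holds throughout $\mathcal P_n$. ∎

To see the shape of (1), suppose that $\lambda\ge n^{3/2}$ and that $N$ is at most polynomial in $n$. Then $\lambda s/n\ge1$, so the third term of $\Psi$ is inactive. The inequality $\varepsilon^{1-\xi}\ge\eta$ is equivalent to $\xi\ge d/(d+3)$, and in that case $\Psi=\eta^2$ for every $N$.

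For $\xi<d/(d+3)$, the rates are as follows, up to logarithms.

| Total sample size | Minimax risk |
|---|---|
| $N\ll\nu$ and $N\le\lambda\eta^{-1/(1-\xi)}$ | $n^{-2/(2+d)}$ |
| $N\ll\nu$ and $\lambda\eta^{-1/(1-\xi)}\le N\le\lambda/\varepsilon$ | $(\lambda/N)^{2(1-\xi)}$ |
| $N\ll\nu$ and $N\ge\lambda/\varepsilon$ | $n^{-2(1-\xi)/(2+\xi)}$ |
| $N\gg\nu$ | $n^{-2/(2+\xi)}$ |

Here $\ll$ and $\gg$ stand for the sample size conditions in parts 2 and 1 of Theorem 5.1. In this range of $\lambda$, for every $0<\xi<d$, about $\alpha/\sigma^d$ points are necessary and sufficient for the rate $n^{-2/(2+\xi)}$. Condition (C2) asks for about $\alpha^2/\sigma^d$.

## 6. Adaptive semisupervised inference

The estimators above are tuned using $\alpha$ and $\sigma$. As in ASW, a validation sample removes this dependence.

**Theorem 6.1.** *There is one estimator, not depending on $\alpha$ or $\sigma$, that attains each upper bound of Theorem 5.1 up to an additive term $C\log N/n$, simultaneously for all $\alpha>0$ and $1/N\le\sigma\le c_0\eta$.*

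*Proof.* Keep $\mathcal Z$ as before, and split the first $n'$ pairs into two halves. On the first half, fit the following candidates:

- the histogram estimator;
- the linkage and landmark estimators for all $\tau,h\in\{1/n,2/n,\ldots,1\}$ and $Q\in\{1,\ldots,n\}$;
- the kernel estimators with $h=\varepsilon$, for all $\nu'\in\{1,\ldots,N\}$ and $\sigma'\in\{N^{-2},2N^{-2},\ldots,1\}$.

For the graph estimators, round $\tau$ and then $h$ up to the grid. Each changes by a factor of at most two, so the proof of Theorem 4.2 is affected only in its constants. If the prescribed $h$ exceeds one or $Q$ exceeds $n$, the landmark bound holds for any estimator bounded by $M$.

For the kernel estimator we need only consider $\nu\le N$. Round $(\nu,\sigma)$ up to $(\nu',\sigma')$. For all $y\ge0$,
$$|K(y/\sigma')-K(y/\sigma)|\le\Lambda\,\frac{\sigma'-\sigma}\sigma\le\frac\Lambda N.$$
So $\hat u$ changes by at most $K(0)+\Lambda$, and $\hat D$ changes by a bounded factor. Theorem 4.1 remains valid with a larger $C_2$.

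There are at most $CN^3$ candidates. Select one by least squares on the second half and apply (F3). ∎

**Corollary 6.2.** *If $\log N\preceq n^{\xi/(2+\xi)}$, then the semisupervised minimax risk over the union $\mathcal P_n$ is of order $n^{-2/(2+\xi)}$. Hence the ratio in Corollary 5.4 also holds for $\mathcal P_n$.*

*Proof.* Every pair allowed by (C2) and (C3) has $\sigma\ge1/N$. It also has $N\ge C_1\nu\log^2N$, as shown in the proof of Corollary 5.4. Theorem 6.1 gives the upper bound, since $\log N/n\preceq\varepsilon^2$. The lower bound follows from Corollary 5.4 with $\alpha=1$. ∎

## 7. Discussion

Two quantities govern the value of unlabeled data in this model. The ratio $\lambda/N$ is the resolution at which the sample traces cheap paths. The size $\nu$ is the point at which the sample can tell a cheap path from one interrupted by short gaps. Below that size, connectivity and the labels may give a partial gain, which is measured by (1).

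Some questions remain. Part 2 of Theorem 5.1 is sharp only up to powers of $\log N$, and we have not determined the risk in the window between $\nu/\log^3N$ and $\nu\log^2N$. The minimax theorem assumes a monotone Lipschitz kernel and $\sigma\le c_0n^{-1/(2+d)}$. This range of $\sigma$ contains that of ASW, but coarser smoothing may give other rates. Finally, the landmark estimator is defined by exhaustive search, and we do not know whether its rate can be attained in polynomial time.
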